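\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,natbib,hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\title{Memoryless Q-Learning with Two Added Learners:\\ Same Incentives, Any Pure Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Memoryless Q-learners in Bertrand-style duopolies are known to end up at the Nash equilibrium as exploration vanishes. We show that no such conclusion follows from incentives alone. Given any finite game and any action profile, we add two Q-learners with two actions each. They impose large externalities on the original players but leave all gains from deviation unchanged. For a given discount factor below one, all small learning rates and fine finite precision, the chosen profile then has long-run frequency as close to one as desired when $\varepsilon$-greedy exploration vanishes, from every initial state. Every pure equilibrium that prescribes another profile has frequency zero. In particular, strictly dominated actions can prevail in a dominance-solvable game, and Bertrand duopolists can keep returning to the highest price. One added learner does not suffice in general.
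\end{abstract}

\section{Introduction}

Pricing algorithms that keep no record of their rivals' prices can still settle on high prices. How much this matters depends on whether it lasts. If it reflects unfinished learning, enough exploration will restore competition, and a market can be assessed by the incentives it gives to firms. \citet{XZ} provide a rigorous basis for this view. In their Bertrand-style duopolies, only the Nash equilibrium survives in the long run as exploration becomes rare. They interpret the persistence of collusion in simulations as slow convergence.

This paper asks whether that long-run prediction is a consequence of the firms' incentives. One might hope that Q-learners find the equilibrium whenever it is unique and strict, or at least whenever it follows from iterated strict dominance. Failing that, one might hope that they rarely play strictly dominated actions.

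Each of these hopes fails, and the failure can be attached to any game. Take a finite game among $n$ firms and select any profile $a^*$. We add two players, a \emph{partner} and a \emph{switch}, who have two actions each and run the same memoryless algorithm as the firms. They change a firm's payoff only by a term that does not depend on that firm's action. The firms' best replies and dominance relations are therefore preserved, and the pure equilibria of the two games correspond one to one. Nevertheless, Theorem~\ref{thm:main} shows that the firms play $a^*$ with long-run frequency close to one. Every pure equilibrium that prescribes another profile has frequency zero. This happens even though a strict equilibrium is locally stable under the learning process.

The theorem covers every initial state and all sufficiently small learning rates in one fixed game. It covers all discount factors up to any given bound below one, including zero. The exploration rate goes to zero with all other parameters fixed, and Q-values have finite precision, as in \citet{XZ}. The added externalities are designed for the purpose, and they are very large relative to the original payoffs. The result thus limits what can be deduced from incentives. It makes no claim about typical markets.

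The mechanism starts from an observation of \citet{XZ}: without exploration, a price war can only wear down the values of the actions that are abandoned. In their games this erosion accumulates until competition prevails. In ours, the last profitable deviation on the way to equilibrium is the switch's, and it lowers everyone else's payoff. The firms respond by running through their actions. The externalities order this search so that it must reach $a^*$, and the partner's learning stops it there. The switch then reverses its move, and the eroded values recover. The main work is to show that this cycle withstands more coincident explorations than the equilibrium does.

Two further results mark the boundary. One added learner cannot do the same for every game (Theorem~\ref{thm:two}), and the frequency of a non-equilibrium profile cannot be exactly one (Proposition~\ref{prp:positive}).

\paragraph{Related literature.}
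\citet{WK} and \citet{Dol} study the stochastic stability of memoryless Q-learning in the prisoner's dilemma, where uniform exploration selects defection. \citet{XZ} treat Bertrand-style games with discounting and announce a companion paper on Cournot and smooth Bertrand competition. We use their framework and their erosion principle. Our extended games lie outside their class, so the results are compatible.

Several other routes to collusion are known. \citet{Dol} obtains cooperation under Boltzmann exploration. \citet{LXZ} obtain it with positive limiting frequency under one period of memory, the information structure of \citet{Cal}. \citet{AMPP} prove a folk theorem for learners with recall whose initial values are close to those of an equilibrium. \citet{BM} show, in a continuous-time approximation and for suitable initial values, that memoryless learners can synchronize on dominated actions. The synchronization in our construction is related to theirs. Our result concerns the discrete process and requires neither memory nor a favorable start.

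The idea that dissatisfaction can drive players back to a dominated profile appears in the aspiration model of \citet{KMRV}, and \citet{Com} discusses Q-values as aspiration levels. \citet{HS} construct games in which dominated strategies survive deterministic evolutionary dynamics. \citet{BL} show that state-dependent mutation rates can select any invariant distribution. We keep uniform mutations and vary only the externalities. Finally, \citet{AY} obtain equilibrium play in weakly acyclic games from a variant of Q-learning with exploration phases and inertia. Theorem~\ref{thm:main} shows that the plain algorithm has no such guarantee even under dominance solvability.

\section{Model}

\begin{ass}[Original game]\label{ass:game}
The game $G$ has $n\ge1$ players, called firms. Firm $i$ has between $2$ and $K$ actions and a payoff function $u_i$ with values in $[0,1]$.
\end{ass}

Every finite game has this form after rescaling and omitting players with a single action. Fix a \emph{target} profile $a^*$. Let $\chi_i(a)=1$ if $a_j=a_j^*$ for all $j<i$, and $\chi_i(a)=0$ otherwise. In particular, $\chi_1\equiv1$. Set
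\[
\omega=\frac{1}{6\,(5K)^n},\qquad b=\frac{\omega^2}{100}.
\]

\begin{definition}[Extended game]
For $\rho\in(0,1)$, the game $\Gamma=\Gamma(G,a^*,\rho)$ has $n+2$ players. The firms choose $a$. The partner supports ($S$) or withdraws ($W$). The switch chooses $\off$ or $\on$. Firm $i$ earns $\rho u_i(a)+w_i$. The term $w_i$ and the payoffs of the added players are given in Table~\ref{tab:pay}.
\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Added players & Firms & $w_i$ & Partner & Switch\\
\midrule
$(S,\off)$ & $a=a^*$ & $b$ & $b$ & $0$\\
$(S,\off)$ & $a\ne a^*$ & $b$ & $-b$ & $0$\\
$(W,\off)$ & any $a$ & $0$ & $0$ & $0$\\
$(S,\on)$ & $a=a^*$ & $2b$ & $2b$ & $-\rho$\\
$(S,\on)$ & $a\ne a^*$ & $2b$ & $-1-\rho$ & $-1/4$\\
$(W,\on)$ & any $a$ & $-2b-\chi_i(a)$ & $-1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Payoffs in the extended game.}\label{tab:pay}
\end{table}

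The factor $\rho$ is a choice of units. In the units of $G$, firm $i$ earns $u_i+w_i/\rho$, so a small $\rho$ means large externalities. Table~\ref{tab:pay} does not use the payoffs of $G$. When the added players choose $(S,\off)$, the firms face $G$ itself, up to an additive constant.

\begin{proposition}\label{prp:incentives}
The pure equilibria of $\Gamma$ are the profiles $(a,W,\on)$, where $a\neq a^*$ is a pure equilibrium of $G$, together with $(a^*,S,\off)$ if $a^*$ is an equilibrium of $G$. Strict equilibria correspond to strict equilibria. If $G$ is solvable by iterated strict dominance, so is $\Gamma$.
\end{proposition}

\begin{proof}
The term $w_i$ does not depend on $a_i$. Whatever the switch does, the partner strictly prefers $S$ if $a=a^*$ and $W$ otherwise. Whatever the firms do, the switch strictly prefers $\on$ against $W$ and $\off$ against $S$. This gives the equilibria. For the last claim, eliminate the firms' actions as in $G$, then the partner's, and then the switch's.
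\end{proof}

\paragraph{Updating rule.}
The rule applies to any finite game with $N$ players and payoffs in $[-2,2]$. All players have the same learning rate $\alpha\in(0,1]$ and discount factor $\delta\in[0,1)$. We measure Q-values per period, $q=(1-\delta)Q$, and store them on the grid $[-2,2]\cap\zeta\mathbb Z$, where $2/\zeta$ is an integer. A \emph{state} lists the values of all actions of all players.

Suppose a player whose highest value is $v$ plays an action with value $q$ and earns $U$. She replaces $q$ by
\[
q'=\bigl[(1-\alpha)q+\alpha\bigl((1-\delta)U+\delta v\bigr)\bigr],
\]
where the brackets round to the nearest grid point, with ties rounded up. Her other values do not change. Write $\beta=\alpha(1-\delta)$ and $\nu=\zeta/(2\beta)$, so that the rounding error is at most $\beta\nu$. Since $q\le v$,
\begin{equation}\label{eq:basic}
(1-\beta)q+\beta(U-\nu)\ \le\ q'\ \le\ (1-\beta)v+\beta(U+\nu).
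\end{equation}
When $q=v$, the value moves a fraction $\beta$ of the way toward a number within $\nu$ of $U$.

Each player ranks her actions by value and breaks ties by a fixed priority. The top action is her \emph{greedy} action. In each period, independently of everything else, she plays it with probability $1-\varepsilon$ and otherwise draws an action uniformly. Playing a non-greedy action is a \emph{mutation}.

\section{Learning Dynamics and Long-Run Behavior}

\subsection{Unperturbed Dynamics}

The following lemma is a version of Observation~1 of \citet{XZ}. Related arguments appear in \citet{Dol} and in Lemma~2 of \citet{LXZ}.

\begin{lemma}[Erosion]\label{lem:erosion}
Along any path, a player who never mutates changes her greedy action finitely often. When $\varepsilon=0$, the process reaches an absorbing state in bounded time. In an absorbing state, each greedy value is within $\nu$ of the player's payoff at the greedy profile.
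\end{lemma}

\subsection{Perturbed Dynamics}

The closed communicating classes of the process are the same for all $\varepsilon\in(0,1)$. On each class, the stationary distribution is a bounded rational function of $\varepsilon$, so it has a limit as $\varepsilon\to0$. We call any such limit a \emph{long-run distribution}. Its support consists of stochastically stable states in the sense of \citet{You}. From any initial state, empirical frequencies converge almost surely to the stationary distribution of some class. A statement about all long-run distributions therefore covers all initial states.

\begin{theorem}\label{thm:main}
Fix $n$, $K$ and $\bar\delta<1$. There are constants $\rho_0>0$ and $c<\infty$, depending only on these three numbers, with the following property. Let $G$ satisfy Assumption~\ref{ass:game}, let $a^*$ be any profile of $G$, and let
\[
\rho\le\rho_0,\qquad \alpha\le\rho,\qquad \delta\le\bar\delta,\qquad \nu\le\rho/10 .
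\]
Then every long-run distribution of $\Gamma(G,a^*,\rho)$ assigns
\begin{enumerate}
\item probability zero to the states in which $\on$ is greedy, and hence to every pure equilibrium with $a\ne a^*$;
\item probability at least $1-c/\log(1/\rho)$ to the greedy profile $(a^*,S,\off)$.
\end{enumerate}
\end{theorem}

Once $\rho$ is fixed, the game is fixed, and the learning rate may be arbitrarily small. This matters because with a large step, a single exploration could overturn an equilibrium simply by causing a large loss. The next proposition shows that this is not the reason for Theorem~\ref{thm:main}.

For any game, let $\gamma$ be the smallest nonzero payoff difference between two actions of one player against the same actions of the others. Consider the conditions
\begin{equation}\label{eq:small}
\alpha\le\gamma/20,\qquad \nu\le(1-\delta)\gamma/10 .
\end{equation}
Call a player \emph{secure} in an absorbing state if all her non-greedy values are at least $(1-\delta)\gamma/2$ below her current payoff.

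\begin{proposition}\label{prp:local}
Assume \eqref{eq:small}. For every strict equilibrium, there are absorbing states in which it is the greedy profile and all players are secure. A single mutation followed by greedy play leads from any such state to another. Fewer than $(1-\delta)\gamma/(15\alpha)$ mutations cannot change the greedy profile.
\end{proposition}

\paragraph{Proof sketch for Theorem~\ref{thm:main}.}
An \emph{excursion} starts with a mutation in an absorbing state and ends at the next absorbing state. Its \emph{weight} is its number of mutations minus one. Set
\begin{equation}\label{eq:r}
r=(n+2)\left\lceil\frac{3\rho}{b\beta}\right\rceil .
\end{equation}
We identify a set of absorbing states in which the switch is off. Every absorbing state reaches this set with total weight at most $r$, because the firms' gains from deviation are at most $\rho$. In the other direction, total weight $r$ is not enough to reach an absorbing state in which the switch is on. The radius--coradius theorem of \citet{Ell} then gives part~(i).

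For part~(ii), we count explorations. After a return to the target, it takes of order $\log(1/\rho)/\alpha$ explorations to leave it. Apart from a fraction of order $\rho$ of all explorations, only of order $1/\beta$ per return take place away from it.

\subsection{Limits of the Result}

The number of added learners cannot be lowered for every game. The next theorem applies to a single firm with two actions, extended by one learner with any finite action set.

\begin{theorem}\label{thm:two}
Consider a two-player game. Player~1 has two actions, one of which, $d$, is strictly dominant. Player~2 has a unique best reply $e$ to $d$. Under \eqref{eq:small}, every long-run distribution assigns probability one to the greedy profile $(d,e)$.
\end{theorem}

Nor can the bound in Theorem~\ref{thm:main}(ii) be raised to one, unless $a^*$ is an equilibrium of $G$.

\begin{proposition}\label{prp:positive}
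In any finite game, under \eqref{eq:small}, each player's greedy action is a best reply to the others' greedy actions with positive probability under every long-run distribution.
\end{proposition}

In this sense collusion is still sure to fail. Theorem~\ref{thm:main} shows that it can also be sure to return, quickly enough to dominate the long run.

\section{The Return to the Target}

\subsection{The Key Estimate}

The target action of firm $i$ is $a_i^*$, and that of the partner is $S$. The values of these $n+1$ actions are the \emph{target values}. A state is \emph{off} or \emph{on} according to the greedy action of the switch.

\begin{lemma}[Return]\label{lem:return}
Assume the conditions of Theorem~\ref{thm:main}. Consider an excursion with at most $r+1$ mutations that starts in an off state whose target values are all at least $-2b$. Then it ends in an off state. Moreover, every target action that was greedy at some date of the excursion ends with value at least $-3b/2$.
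\end{lemma}

The second statement prevents erosion from accumulating. A target value can fall far during an excursion, but its final lower bound does not depend on where it started.

\subsection{Interpretation of the Construction}

This subsection is informal. Suppose a firm has left the target. The partner learns to withdraw, and the switch then learns to turn on. From that point, three kinds of periods can occur without a mutation:
\begin{itemize}
\item a \emph{push}, in which the added players choose $(W,\on)$;
\item a \emph{probe}, in which they choose $(S,\on)$ and $a\ne a^*$;
\item a \emph{lock}, in which they choose $(S,\on)$ and $a=a^*$.
\end{itemize}
Away from the target, both of the partner's actions pay about $-1$, far below her estimates. She therefore alternates between them, so pushes and probes alternate.

A push imposes a large loss on firm $i$ exactly when all earlier firms play their targets. Repeated losses make a firm run through its actions. The firms thus move like the wheels of an odometer, with firm~1 turning fastest, and they must pass through $a^*$. A probe rewards every firm for whatever it is playing, so the odometer stands still while the partner tests the current profile. When the profile is $a^*$, she is rewarded too, and the search stops.

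The switch acts as a timer. It builds up the value of $\on$ during pushes and loses it during locks. A longer search causes more erosion, but it also produces a longer spell of locks, during which the target values recover. When the switch turns off, the firms face $G$ again and their other actions look poor.

\section{Application}

Fix $\eta>0$ and $\bar\delta<1$. In this section, $\rho$ is small enough that $c/\log(1/\rho)\le\eta$, and all parameters satisfy the conditions of Theorem~\ref{thm:main}. Both corollaries follow from that theorem and Proposition~\ref{prp:incentives}.

\subsection{Prisoner's Dilemma}

\begin{corollary}
Let $G$ be any prisoner's dilemma and let $a^*$ be mutual cooperation. The four-player game $\Gamma$ is dominance solvable, and cooperation remains strictly dominated. Its unique equilibrium has long-run probability zero, while mutual cooperation has long-run probability at least $1-\eta$.
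\end{corollary}

Taking $n=1$ and letting the target be the firm's worse action gives a three-player dominance-solvable game in which a strictly dominated action prevails.

\subsection{Bertrand Competition and Auctions}

The class of \citet{XZ} includes homogeneous-good Bertrand duopoly and first- and second-price auctions with a common value, on suitable grids. Each game in the class has a unique pure equilibrium, which is strict, and their theorem selects it.

\begin{corollary}
Let $G$ belong to this class and let $a^*$ be the highest common price, or the lowest common bid. Then $\Gamma$ has a unique pure equilibrium, which is strict and prescribes the competitive actions. It has long-run probability zero, while $a^*$ has long-run probability at least $1-\eta$.
\end{corollary}

In most periods, an observer of this market would see two memoryless algorithms with the ordinary duopoly payoffs, exploring forever and charging the highest price. Their gains from undercutting would be the ordinary ones in every period. An audit of those gains alone could not distinguish this market from the one that becomes competitive.

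\subsection{Synchronous Updating}

Suppose instead that each firm updates all its actions with their counterfactual payoffs, as in \citet{AFP}. In exact arithmetic, the difference between the values of actions $x$ and $y$ follows
\[
q_i^x-q_i^y\ \longmapsto\ (1-\alpha)(q_i^x-q_i^y)+\beta\rho\,\bigl[u_i(x,a_{-i})-u_i(y,a_{-i})\bigr].
\]
The term $w_i$ cancels, so the firms behave exactly as they would without the added players. The dependence on externalities in Theorem~\ref{thm:main} comes from comparing estimates that were formed at different times.

The added players in our construction have no dominant actions. We leave open whether a similar failure is possible, for small learning rates, when every player has one.

\appendix

\section{Proofs of the Theoretical Results}

\subsection{Unperturbed Dynamics and the One-Mutation Chain}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:erosion}]
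Order a player's pairs (value, priority) lexicographically. If she does not mutate, only the top pair changes. Her second pair therefore stays fixed, unless her greedy action changes. In that case the old second pair becomes the top one, and the new second pair is strictly lower. On a finite grid this happens boundedly often.

While the greedy profile is constant and nobody mutates, each played value is iterated under a nondecreasing map of a finite set. It therefore moves monotonically and reaches a fixed point in bounded time. The last claim follows from \eqref{eq:basic} with $q'=q=v$.
\end{proof}

Let $\mathcal A$ be the set of absorbing states. By Lemma~\ref{lem:erosion}, every long-run distribution is supported on $\mathcal A$. Let $\tilde P_\varepsilon$ be the transition matrix of the process observed at its visits to $\mathcal A$, and set
\[
\hat P_\varepsilon=I+\frac{\tilde P_\varepsilon-I}{N\varepsilon}.
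\]
A period contains a mutation with probability less than $N\varepsilon$. Hence $\hat P_\varepsilon$ is a stochastic matrix with a positive diagonal, and it has the same stationary distributions as $\tilde P_\varepsilon$.

The entries of $\hat P_\varepsilon$ are rational in $\varepsilon$. Greedy play is absorbed in bounded time, so the probability of starting an excursion with at least $k$ mutations is $O(\varepsilon^k)$. Thus, for $s\ne s'$, the order of $\hat P_\varepsilon(s,s')$ in $\varepsilon$ is the least weight of an excursion from $s$ to $s'$.

The limit $\hat P_0$ is the \emph{one-mutation chain}. It picks a player uniformly, has her play a uniformly drawn action once, and runs greedy play until absorption. Every long-run distribution is stationary for $\hat P_0$.

We use Theorem~1 of \citet{Ell} in the following form. Consider irreducible aperiodic chains on a finite set that converge as $\varepsilon\to0$. Suppose each transition probability is either zero or asymptotic to a positive multiple of a power of $\varepsilon$, whose exponent is its cost. Let $\Omega$ be a union of recurrent classes of the limit chain. Its \emph{basin} is the set of states from which the limit chain reaches $\Omega$ almost surely. Suppose every state has a path to $\Omega$ of total cost at most $r$, while every path from $\Omega$ out of its basin costs more than $r$. Then the limit of the stationary distributions is supported on $\Omega$.

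\subsection{Proof of Lemma~\ref{lem:return}}

In this subsection and the next, the constants in $O(\cdot)$ depend only on $n$, $K$ and $\bar\delta$. We take $\rho_0$ small in terms of these numbers, so each $O(\rho)$ term is as small as needed relative to $b$. Note that $\beta\le\rho$ and $\beta(r+1)=O(\rho)$. Every update changes a value by at most $5\alpha=O(\beta)$.

Period $t$ leads from date $t$ to date $t+1$. A period is \emph{mutated} if it contains a mutation. Every other period is a push, a probe, a lock or an \emph{off period}. A probe is \emph{regular} if it directly follows a push. Mutated periods and irregular probes are \emph{exceptional}. The \emph{lead} of an action is its value minus the highest other value of the same player.

Index the partner by $i=0$. For $i=0,\dots,n$, let $q_i^*$ be the target value and $v_i$ the greedy value. Write $q^S,q^W$ for the partner's values and $q^{\on},q^{\off}$ for the switch's, and let $\lambda=(q^{\on}-q^{\off})^+$.

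At date $0$ we have $v_i\in[-b-\nu,\,b+2\rho]$ and $|q^{\off}|\le\nu$. By \eqref{eq:basic}, $v_i\le3b$ and $q^{\off}\ge-\nu$ at all dates. Since $0$ is a grid point, an off period moves $q^{\off}$ weakly toward $0$ without crossing it. Therefore both $|q^{\off}|$ and the total variation of $q^{\off}$ are $O(\rho)$.

We prove by induction that, at every date and for $i=0,\dots,n$,
\begin{equation}\label{eq:H}
v_i\ge-\omega,\qquad \text{every non-target value of $i$ is at most } 3b/2,\qquad q^{\on}\le\omega .
\end{equation}
This holds at date $0$. Assume it holds before date $T$, and consider only the periods before $T$. We use three facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{A probe or a lock changes no firm's greedy action, and a lock does not change the partner's.} The payoff is at least $2b$, so the played value either does not fall or remains at least $2b-\nu>3b/2$. A value that falls must be a target value, by \eqref{eq:H}.
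\item \emph{If the partner greedily plays $W$ against $\on$ and the next period is a probe, then $W$ is greedy again afterwards.} Let $x$ be the initial value of $W$, so that $q^S\le x$. After the two periods,
\[
q^S\le(1-\beta)x-\beta(1+\rho-\nu)<(1-\beta)x-\beta(1+\nu)\le q^W .
\]
\item \emph{A push raises $q^{\on}$ by at least $3\beta/4$. A probe lowers it by between $\beta/5$ and $\beta/3$.} This follows from $-\nu\le q^{\on}\le\omega\le1/60$ in on states.
\end{enumerate}

\paragraph{Step 1: there are $O(\rho/\beta)$ exceptional periods.}
A \emph{stretch} is a maximal run of dates at which $S$ and $\on$ are greedy. Consider a stretch that contains a probe and $j$ mutated periods.

Let $m$ be the smallest lead of a firm's target action, truncated to $[0,b/4]$. It is zero before and after a probe. A lock takes it to at least $\min\{m+\beta b/5,\,b/4\}$, because a target with lead below $b/4$ has value below $7b/4$. The mutated periods lower it by $O(j\beta)<b/4$ in total. Hence $m$ does not reach $b/4$ before the last probe, and only $O(j)$ locks precede that probe.

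At the start of the stretch, $S$ or $\on$ has just become greedy, so its lead is $O(\beta)$. Each lock or mutated period changes this lead by $O(\beta)$, and each probe lowers it by at least $\beta/5$. The stretch therefore contains $O(j+1)$ probes. The stretches that contain or directly follow a mutated period contribute $O(r+1)$ probes in total.

Any other stretch follows a push or an off period. By (F1), it consists only of locks or only of probes. If it follows a push, it has at most one probe by (F2), and that probe is regular. If it follows an off period, the lead of $\on$ starts at $O(\beta\rho)$. One probe then ends the stretch and leaves $q^{\off}-q^{\on}\ge\beta/6$. Before the next on date, either a mutation occurs or $q^{\off}$ falls by $\beta/6$. By the bound on total variation, there are $O(\rho/\beta)$ such probes.

Consequently, the exceptional periods together move any value by $O(\rho)$.

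\paragraph{Step 2: non-target values are at most $b+O(\rho)$.}
For the partner this is immediate, since $W$ never pays more than $0$. Consider a non-target action of a firm. It is not played in a lock, and it pays at most $b+\rho$ in an off period or a push.

Suppose it is played in a regular probe, starting from value $q$. By (F1) and (F2), it is played again in the next period, against $W$, unless that period is mutated. After the two periods its value is at most
\[
(1-\beta)^2q+\beta(1-\beta)(2b+2\rho)+2\beta\rho\ \le\ \max\{q,\ b+2\rho\}.
\]
At most $r+2$ regular probes cannot be paired in this way. Together with Step~1, this proves the claim.

\paragraph{Step 3: $v_i+4\lambda\ge-b-O(\rho)$ for $i=0,\dots,n$.}
Let $Y=v_i+4\lambda$, and let $U_i$ and $U_s$ be the payoffs of $i$ and of the switch. In an unmutated period, \eqref{eq:basic} and $|q^{\off}|=O(\rho)$ give
\[
Y'\ge(1-\beta)Y+\beta\bigl(U_i+4U_s-O(\rho)\bigr).
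\]
The quantity $U_i+4U_s$ is at least $-b$ in an off period or a lock. It is at least $3-2b$ in a push and at least $-2-\rho$ in a probe. Group each regular probe with the preceding push, and note that $(1-\beta)(3-2b)\ge2+\rho$. Each such pair, and each remaining non-exceptional period, takes $Y$ to at least $\min\{Y,-b-O(\rho)\}$. The exceptional periods cost $O(\rho)$ in total.

\paragraph{Step 4: target values at off dates.}
Over any interval without locks, $\lambda$ falls by at most $O(\rho)$. Indeed, it cannot fall in an off period, and by (F3) each regular probe is outweighed by the preceding push.

Let $t\le T$ be an off date, so that $\lambda=0$ at $t$. Suppose the target of $i$ was greedy at some date up to $t$, and let $\tau$ be the last such date. No period strictly between $\tau$ and $t$ is a lock, so $\lambda=O(\rho)$ at $\tau$. Step~3 gives $q_i^*=v_i\ge-b-O(\rho)$ at $\tau$. After period $\tau$, only mutations change $q_i^*$. Hence
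\begin{equation}\label{eq:target}
q_i^*\ge-b-O(\rho)\quad\text{at date }t .
\end{equation}
If the target of $i$ was never greedy, then $q_i^*\ge-2b-O(\rho)$ at $t$.

\paragraph{Step 5: the search is short.}
Suppose $T$ is an on date, and let $[t_0,T]$ be the maximal run of on dates ending at $T$. Let $P$ be the number of pushes in this run. Let $P_i$ count those in which firms $1,\dots,i$ play their targets, with $P_0=P$. The run contains at most $P$ regular probes. By Step~4 at date $t_0-1$, all target values are at least $-2b-O(\rho)$ at $t_0$.

For firm $i$, define
\[
\Phi_i=\sum_{x\ne a_i^*}\bigl(q_i^x-q_i^*+2\beta\bigr)^+ ,
\]
so that $\Phi_i\le4Kb$ at $t_0$. A push with $\chi_i=1$ lowers the played value by between $\beta/2$ and $2\beta$. In $P_{i-1}-P_i$ of these pushes the firm plays a non-target action, and $\Phi_i$ falls by at least $\beta/2$. In the other $P_i$, it rises by at most $2K\beta$.

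Any other push, and any probe, moves the played value by at most $2\omega\beta$, and so moves $\Phi_i$ by at most $2K\omega\beta$. A lock does not raise $\Phi_i$: either $q_i^*$ does not fall, or it remains at least $2b-\nu$ and $\Phi_i=0$. Since $\Phi_i\ge0$, Step~1 gives
\[
\tfrac12(P_{i-1}-P_i)\le2KP_i+4K\omega P+5Kb/\beta .
\]
Thus $P_{i-1}\le5KP_i+8K(\omega P+2b/\beta)$. Iterating over $i$,
\begin{equation}\label{eq:odometer}
P\le(5K)^n\bigl(P_n+2\omega P+4b/\beta\bigr).
\end{equation}

We next bound $P_n$, the number of pushes at $a^*$. By (F1), such a push cannot directly follow a probe or a lock. With at most $r+2$ exceptions, it therefore follows a \emph{slip}, that is, a push after which $W$ is still greedy. To count slips, put $y=1+q^W$ and $z=1+q^S$, and define
\[
\Psi=\begin{cases}y-z&\text{if $W$ is greedy,}\\ \bigl(y-(1-\beta)z\bigr)^+&\text{if $S$ is greedy.}\end{cases}
\]
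Then $\Psi\ge0$, and $\Psi\le4b$ at $t_0$. Up to an error $\beta\nu$, a push takes $y$ to $(1-\beta)y$, and a probe takes $z$ to $(1-\beta)z-\beta\rho$.

Hence a slip lowers $\Psi$ by at least $\beta/2$. Any other push raises it by at most $\beta\nu$, and a regular probe raises it by at most $\beta(\rho+\nu)$. A lock does not raise it, for the same reason as with $\Phi_i$. An exceptional period changes it by $O(\beta)$. The number of slips is therefore at most $9b/\beta+4\rho P$, and
\[
P_n\le10b/\beta+\omega P .
\]
Substituting in \eqref{eq:odometer} and using $(5K)^n=1/(6\omega)$ yields $\beta P\le5b/\omega=\omega/20$.

\paragraph{Step 6: conclusion.}
If $T$ is an on date, then $(q^{\on})^+=O(\rho)$ at $t_0$, and it rises only in pushes and mutated periods. By Step~5, both $q^{\on}$ and $\lambda$ are at most $\omega/10$ at $T$. These bounds also hold if $T$ is an off date. Step~3 now gives $v_i\ge-\omega/2$. With Step~2, this proves \eqref{eq:H} at $T$ and completes the induction.

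Suppose the final absorbing state were on. If $W$ is greedy there, then $q^{\on}\ge1-\nu$, contrary to \eqref{eq:H}. If $S$ is greedy, then $q^{\on}\le-\rho+\nu<-\nu\le q^{\off}$, which is also impossible. So the final state is off, and \eqref{eq:target} gives the bound on the target values. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal G$ be the set of off absorbing states whose target values are all at least $-3b/2$. A \emph{route} is a sequence of consecutive excursions, and its weight is the sum of their weights.

We repeatedly use the following consequence of \eqref{eq:basic}. Suppose an action pays at least $\ell$ whenever it is played. Then each play strictly raises its value while that value is below $\ell-\nu$, and a value of at least $\ell-\nu$ never falls below that level.

\begin{lemma}\label{lem:routes}
\leavevmode
\begin{enumerate}
\item Every off absorbing state has a route of weight zero to $\mathcal G$.
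\item Every absorbing state has a route of weight at most $r$ to $\mathcal G$.
\item Every route of weight at most $r$ from $\mathcal G$ ends in an off state. Every route of weight zero from $\mathcal G$ ends in $\mathcal G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Whenever a target value is below $-3b/2$, let its owner mutate to that action. The switch's values do not change, so it stays off and all payoffs of the other players are at least $-b$. After finitely many excursions the state is in $\mathcal G$.

(ii) By (i), we may stop as soon as we meet an off absorbing state. First use single mutations by the switch to obtain $q^{\off}\ge-\nu$. Then use single mutations by the partner to obtain $q^S\ge-1-\rho-\nu$. Both bounds persist. From now on, $W$ is greedy in every on absorbing state, since otherwise $q^{\on}\le-\rho+\nu<q^{\off}$.

In such a state, call firm $i$ \emph{prepared} if $q_i^*\ge w_i-\nu$, with $w_i$ evaluated at the greedy profile. As long as some firm is unprepared, let one such firm mutate to its target and wait for absorption.

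This procedure stops. Suppose it did not. The added players no longer mutate, so their actions are eventually constant by Lemma~\ref{lem:erosion}. Suppose that the firms before $i$ eventually stop mutating and play constant actions. Then $w_i$ is eventually constant, and firm $i$ earns at least $w_i$ in every period. After finitely many further mutations it stays prepared and stops mutating. By Lemma~\ref{lem:erosion}, its action is eventually constant too. By induction on $i$, all mutations cease, a contradiction.

We have reached, with weight zero, an absorbing state with $(W,\on)$ in which all firms are prepared. All values of the firms and the partner are negative. Each target value is less than $3\rho$ below its owner's greedy value. Now impose the profile $(a^*,S,\on)$ for $\lceil3\rho/(b\beta)\rceil$ periods, which takes at most $r$ mutations. In each period, a negative target value rises by at least $\beta b$, and a nonnegative one stays nonnegative. So all targets become greedy. They remain so under greedy play, because they pay at least $b$ whatever the switch does. The resulting absorbing state has $S$ greedy and is therefore off.

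(iii) Call $(-3b/2-q_i^*)^+$ the deficit of $i$. As long as all deficits are at most $b/2$, Lemma~\ref{lem:return} applies to the next excursion. That excursion ends in an off state and clears the deficit of every player whose target was greedy during it.

Any other player's target value changes only through her own mutations. In an excursion of weight zero, such a mutation pays at least $-b$ and does not raise her deficit. The excursions of positive weight contain at most $2r$ mutations in total, and each raises a deficit by at most $2\beta$. So deficits never exceed $4r\beta=O(\rho)\le b/2$. On a route of weight zero they remain zero.
\end{proof}

\paragraph{Part (i).}
Restrict $\hat P_\varepsilon$ to the absorbing states of one closed class of the perturbed process. By Lemma~\ref{lem:routes}, this set meets $\mathcal G$, and $\mathcal G$ is closed under $\hat P_0$. Let $\Omega$ be the union of the recurrent classes of the restricted $\hat P_0$ that lie in $\mathcal G$.

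The states reachable from $\Omega$ with weight at most $r$ form a set that is closed under $\hat P_0$. Each of them is off, and so has a route of weight zero to $\Omega$. They therefore lie in the basin of $\Omega$. Every state reaches $\Omega$ with weight at most $r$. By Ellison's theorem, every long-run distribution $\mu$ is supported on $\mathcal G$.

\paragraph{Part (ii).}
Divide $\mathcal G$ by greedy profile. Type~1 is $(a^*,S,\off)$. Type~2 is $(a,S,\off)$ with $a\ne a^*$. Type~3 is $(a,W,\off)$ with any $a$. Let $\mu_1,\mu_2,\mu_3$ be their probabilities. Run the one-mutation chain from its stationary distribution $\mu$, and recall that $N=n+2$.

In this chain $q^{\off}$ never changes. If the switch mutates in a state of type~1 or~2, then \eqref{eq:basic} shows that $\off$ stays greedy. Call a transition in which the switch mutates in a state of type~3 an \emph{attempt}. An attempt is a \emph{success} if it contains a lock, and a \emph{failure} otherwise. Let $\sigma$ be the stationary probability of a success. The bounds \eqref{eq:H} and the facts (F1)--(F3) hold during every attempt.

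\emph{Failures.} By (F2), no two probes in an attempt are consecutive. If an unmutated push occurs, then by (F3) the switch stays on until a lock occurs. Since the attempt ends in an off state, it is then a success. A failure therefore consists of the initial mutation, at most one probe, and off periods. It raises $q^{\on}$ by at least $\beta(1-2\nu)-\beta/3\ge\beta/2$, and it leaves $q^W\ge-\nu-2\beta>-b/2$.

\emph{Successes.} At the start, all values of the firms and the partner are at most $2\rho$. Before the first lock there is no off period, and each probe is followed by a push in which the firms repeat their actions. Such a pair takes a firm's value $q$ to at most
\[
(1-\beta)^2q+\beta(1-\beta)(2b+2\rho)+\beta(-2b+2\rho)\ \le\ \max\{q,2\rho\}.
\]
All other payoffs of the firms and the partner before the first lock are negative. So their non-target values are at most $2\rho$ at that lock. From then on $(a^*,S)$ stays greedy, and the success ends in type~1. It lowers $q^{\on}$ by at most $\beta$, because $q^{\on}$ starts at or below $q^{\off}$ and ends within one update of it.

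\emph{Successes are rare.} Let $\pi_i\ge b$ be the payoff of $i\in\{0,\dots,n\}$ at $(a^*,S,\off)$. In a state of type~1, a mutation takes a non-target value $q$ to at most $(1-\alpha)q+\alpha(\pi_i+2\rho)$. As long as the greedy profile is unchanged, $k$ transitions after a success all non-target values are at most
\[
\pi_i+2\rho-(1-\alpha)^kb .
\]
During these transitions the target value stays at least $\pi_i-\nu-\beta>\pi_i-2\rho$. Since $1-\alpha\ge e^{-2\alpha}$, the state remains of type~1 for at least
\[
k^*=\left\lfloor\frac{\log(b/(4\rho))}{2\alpha}\right\rfloor
\]
transitions. Hence $\sigma\le1/k^*$. Using $\beta\ge(1-\bar\delta)\alpha$,
\begin{equation}\label{eq:sigma}
\sigma/\beta=O\bigl(1/\log(1/\rho)\bigr).
\end{equation}

\emph{Type 2.} Let $F=(-b/2-q^W)^+$, so that $0\le F\le2$. The partner plays $W$ against $\on$ only in attempts, so $F$ can rise only in a success. In a state of type~2 we have $q^W\le-b+\nu$. With probability $1/(2N)$ the partner mutates, and then $F$ falls by at least $\beta b/2$. The expected change of $F$ is zero, so
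\[
\frac{\mu_2}{2N}\cdot\frac{\beta b}{2}\le2\sigma .
\]
By \eqref{eq:sigma}, $\mu_2=O(1/\log(1/\rho))$.

\emph{Type 3.} The value $q^{\on}$ changes only in transitions in which the switch mutates. Such a transition lowers it by at most $2\rho\beta$ in type~1 and by at most $\beta$ in type~2. Failures have probability $\mu_3/(2N)-\sigma$. The expected change of $q^{\on}$ is zero, so
\[
\Bigl(\frac{\mu_3}{2N}-\sigma\Bigr)\frac\beta2\ \le\ \sigma\beta+\frac{(2\rho+\mu_2)\beta}{2N}.
\]
Thus $\mu_3\le6N\sigma+4\rho+2\mu_2=O(1/\log(1/\rho))$. Since $\mu_1=1-\mu_2-\mu_3$, the theorem follows. \qed

\subsection{Local Stability and the Limits of the Result}

Write $h=1-\delta$, and assume \eqref{eq:small}.

\begin{proof}[Proof of Proposition~\ref{prp:local}]
For existence, give each equilibrium action the rounded equilibrium payoff and every other action the value $-2$.

We record two facts about a player with payoff $\pi$ in an absorbing state of any game. First, suppose she mutates to an action that pays at most $\pi-\gamma$. Its value $q$ becomes at most $(1-\alpha)q+\alpha(\pi-h\gamma+\nu)$. So it strictly falls if it is above $\pi-h\gamma/2$, and otherwise stays at or below that level. Second, one period of mutation by another player lowers her greedy value by at most $5\beta\le h\gamma/4$. If she is secure, her greedy action does not change. These facts prove the claim about single mutations.

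While the greedy profile is unchanged, an unmutated period leaves her greedy value $v$ at least $\min\{v,\pi-\nu\}$. A mutated period moves one of her values by at most $5\alpha$. Fewer than $h\gamma/(15\alpha)$ mutations cannot close the gap $h\gamma/2-\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $x$ be the dominated action of player~1. By Proposition~\ref{prp:local}, it suffices to show that the one-mutation chain can move from any absorbing state to one in which $(d,e)$ is greedy and both players are secure.

First let only player~1 mutate. She tries $d$ when $x$ is greedy, and tries $x$ when $d$ is greedy but she is not secure. If this went on forever, player~2's action would eventually be constant by Lemma~\ref{lem:erosion}. Against a constant action, $d$ overtakes $x$ and stays greedy, and mutations to $x$ then make her secure. So we reach an absorbing state with some greedy profile $(d,y)$ in which player~1 is secure.

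Suppose $y\ne e$. Let player~2 mutate to $e$ until $e$ becomes greedy. These mutations do not change player~1's greedy action, and $y$ becomes player~2's second-ranked action. A period of $(d,e)$ leaves $e$ greedy, since $e$ pays at least $\gamma$ more than $y$ against $d$. If that period makes $x$ greedy, the next period is $(x,e)$. It makes $d$ greedy again, by strict dominance and the computation in (F2).

Hence player~2 can leave $e$ only as player~1 returns to $d$, and the greedy profile is then $(d,y)$. The value of $y$ is still at its fixed point, and player~1's lower value has not risen. So play is absorbed at $(d,y)$ with player~1 still secure, and we repeat. Each repetition changes player~1's greedy action without her mutating, so there are finitely many. Play is finally absorbed at $(d,e)$. Player~2 is secure there, because her second-ranked value is within $\nu$ of her payoff at $(d,y)$.

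Whether or not $y=e$, we have reached $(d,e)$ with at least one secure player. By the two facts in the previous proof, mutations by the other player make her secure as well, without changing the greedy profile.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:positive}]
The support of a long-run distribution is closed under the one-mutation chain. Suppose player $i$ best-replies in none of its states. Start in the support and let only $i$ mutate, always to her highest-priority best reply. By Lemma~\ref{lem:erosion}, the others' actions are eventually constant. From then on this best reply is a fixed action with a fixed payoff $U$.

In each later absorbing state, its value is at most $U-\gamma+\nu<U-\nu$. By \eqref{eq:basic}, this value strictly rises from each absorbing state to the next. That is impossible on a finite grid.
\end{proof}

\end{document}
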